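# Functional Observability with Inaccessible States: Sharp Sensor Counts and a Square-Root Approximation Threshold unless NP = ZPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fernando and Darouach gave a closed formula for the least number $p^*$ of freely designed sensors that make a diagonalizable linear system functionally observable. We determine how much of this result survives when some states cannot be measured. For full-state observability, this restriction is known to cost no extra sensors as long as the problem stays feasible. For functional observability, we show that the optimum $p$ of every feasible $n$-state instance satisfies $\sum_{j=1}^{p}\lceil j/p^*\rceil\le n$, and that every $p\ge p^*$ allowed by this inequality occurs. For rational data, the proof gives a polynomial-time $\sqrt{2n}$-approximation. Our main result is a matching lower bound on the exponent. Unless $\mathrm{NP}=\mathrm{ZPP}$, the least number of sensors with real gains cannot be approximated in polynomial time within $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$. This holds even when the system is diagonalizable and the functional is a single state, so that $p^*=1$. We also exhibit rational systems for which two sensors with real gains suffice, while more than $\sqrt n/4$ are needed with rational gains.

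## I. Introduction

A quantity in a large system usually has to be estimated because no sensor can be attached to it. The designer then combines the accessible states into a few output channels and recovers the quantity from their time histories. This paper asks how many channels are needed, and how well that number can be computed.

The estimation of a linear functional $z=Fx$ was initiated by Luenberger [2]. Darouach [3] gave existence conditions for the corresponding observers, and Fernando et al. [4] introduced functional observability. See [5] for recent work on the observer order when the sensors are given.

Sensor placement has been studied in two models. In the first, sensors are selected from a finite list. This is NP-hard already for observability [6]. The dual of the problem with one functional is hard to approximate within $2^{\log^{1-\delta}n}$ unless NP has randomized quasi-polynomial algorithms [7]. See [8] for a survey.

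In the second model, a sensor may measure any linear combination of states, and the answers are explicit. For observability, the optimum is the largest geometric multiplicity of an eigenvalue [9]. Zhang, Fernando and Darouach [1, Theo. 4] extended this to functional observability of diagonalizable systems:
$$p^*=\max_i\operatorname{rank}F_i, \tag{1}$$
where $F_i$ is the restriction of $F$ to the $i$th eigenspace.

Formula (1) lets the sensors use every state, including those to be estimated. For observability this freedom is immaterial. Zhang and Zhou [10] proved, in dual form, that forbidding some states leaves the optimum unchanged whenever a solution still exists. One might therefore expect (1) to extend to systems with inaccessible states, at least approximately. We find the limits of such an extension, through three results.

First, we determine the exact worst-case cost of inaccessible states (Theorem 1). For every feasible instance, diagonalizable or not, the optimum $p$ satisfies $\sum_{j\le p}\lceil j/p^*\rceil\le n$, and diagonalizable systems attain every value $p\ge p^*$ that this inequality permits. A single functional can thus require about $\sqrt{2n}$ sensors where (1) gives one. For rational data, a design meeting the bound is computable in polynomial time.

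Second, we prove that the exponent of the resulting $\sqrt{2n}$-approximation is optimal unless $\mathrm{NP}=\mathrm{ZPP}$ (Theorem 2). As in [1], the optimum is taken over real output matrices. The lower bound holds for diagonalizable systems with one functional state, and it applies even to algorithms that only estimate the optimal value.

Third, we show that for rational systems, rational gains can raise the optimum from at most $2$ to more than $\sqrt n/4$ (Theorem 3). When all states are accessible, rational gains cost nothing.

The problem turns out to be one of rank minimization, with separate linear constraints on each row of a matrix. It contains matrix completion, so its exact NP-hardness follows from Peeters [11]. Gap results for completions with bounded entries or semidefinite constraints appear in [12], [13]. We know of no earlier polynomial inapproximability factor for the sensor problem.

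Our proof uses three existing ideas. The encoding of assignments by roots of unity is Plaisted's [16]. Moment matrices and power sums were used in [14], [15] to create gaps without the PCP theorem, for rank problems over finite fields and for lattice problems. Counting parameters to bound the rank of a random instance is familiar from the minrank of random graphs [17]. To these we add a decimation test whose size is nearly linear in the rank it certifies, and a way to distribute a coupled rank problem over independent modes. Together, they give the optimal exponent.

Section II collects the tools, and Section III states the problem and its modal form. Section IV proves the sharp bound, Section V proves the lower bounds, and Section VI lists what remains open.

## II. Preliminaries

### A. Notations

Let $[n]=\{1,\dots,n\}$. The row space of a matrix $G$ is $\mathcal R(G)$, the $j$th unit row vector is $\mathbf e_j$, and $I_S$ is the matrix with rows $\mathbf e_j$, $j\in S$. Given $A\in\mathbb R^{n\times n}$, write
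$$\langle G\rangle=\mathcal R([G;GA;\dots;GA^{n-1}]).$$
This is the $\mathbb R[s]$-module generated by the rows of $G$, where $s$ acts as right multiplication by $A$. The primes are $q_1<q_2<\cdots$. In statements about running time, all data are rational and written in binary.

### B. Recurrent sequences

A complex sequence $g(0),g(1),\dots$ has *order at most $K$* if $g(a)=cZ^ab$ for some $K\times K$ matrix $Z$ and vectors $b,c$. Equivalently, some nonzero $(\phi_0,\dots,\phi_K)$ satisfies $\sum_j\phi_jg(a+j)=0$ for all $a\ge0$. The following facts come from this representation, the Cayley–Hamilton theorem and the Jordan form. Let $g$ have order at most $K$.

- **(R1)** For integers $q\ge1$ and $e\ge0$, the sequence $a\mapsto g(qa+e)$ has order at most $K$. So does $a\mapsto\sum_eP_e\,g(a+e)$, for every polynomial $P=\sum_eP_es^e$.
- **(R2)** If the first $K$ terms of $g$ vanish, then $g=0$. Two sequences of order at most $K$ with the same first $2K$ terms are equal.
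- **(R3)** There are a set $\Xi(g)$ of at most $K$ nonzero complex numbers and nonzero polynomials $g_\xi$ such that $g(a)=\sum_{\xi\in\Xi(g)}g_\xi(a)\xi^a$ for $a\ge K$. A sum of this form over distinct nonzero bases vanishes for all large $a$ only if all its polynomial coefficients are zero.

### C. Algebraic varieties

We use three facts from [18] about complex affine varieties.

- The degrees of the irreducible components of the common zero set of $n$ polynomials of degree at most $3$ sum to at most $3^n$.
- Passing from an irreducible variety to the closure of a linear image increases neither dimension nor degree.
- A proper irreducible subvariety of degree $\delta$ lies in the zero set of a nonzero polynomial of degree at most $\delta$.

**Lemma 1.** Let $\mathcal Z\subseteq\mathbb C^a\times\mathbb C^b$ be defined by $n$ equations of degree at most $3$. Let $\mathcal Z'$ be a union of irreducible components of $\mathcal Z$, each of dimension less than $b$. A uniformly random point of $[4^n]^b$ lies in the projection of $\mathcal Z'$ to $\mathbb C^b$ with probability at most $(3/4)^n$.

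*Proof:* By the three facts, a nonzero polynomial of degree at most $3^n$ vanishes on the projection. By the Schwartz–Zippel lemma [19], it vanishes on at most a fraction $3^n/4^n$ of the grid. $\square$

## III. Functional observability with inaccessible states

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx,$$
with $x\in\mathbb R^n$ and $F\ne0$. The triple $(A,C,F)$ is functionally observable if the input and output determine $z(0)$. By [1, Cor. 1], this is equivalent to
$$\mathcal R(F)\subseteq\langle C\rangle. \tag{2}$$

Let $S\subseteq[n]$ index the accessible states. Continuing the numbering of problems in [1], we study
$$\min_{C\in\mathbb R^{p\times n}}\ p\qquad\text{s.t.}\quad \mathcal R(C)\subseteq\mathcal R(I_S),\quad (A,C,F)\ \text{functionally observable}. \tag{$\mathcal P_5$}$$

Denote the optimum by $p_S^*$, with $p_S^*=\infty$ for an infeasible instance. Feasibility means $\mathcal R(F)\subseteq\langle I_S\rangle$, which can be checked in polynomial time. The case $S=[n]$ is problem $\mathcal P_4$ of [1], whose optimum is denoted by $p^*$. Clearly $1\le p^*\le p_S^*$.

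An algorithm *approximates $\mathcal P_5$ within $\gamma$* if, on every feasible instance, it returns a number between $p_S^*$ and $\gamma p_S^*$.

All our instances are built mode by mode, using the following lemma.

**Lemma 2.** Let $M_i\in\mathbb Q^{m\times d_i}$ and $F_i\in\mathbb Q^{r\times d_i}$ for $i\in[k]$, with some $F_i\ne0$, and let $n=\sum_id_i$. One can construct in polynomial time a rational instance $(A,F,S)$ with the following properties.

1. The matrix $A$ is diagonalizable, with eigenvalue $i$ of multiplicity $d_i$ for $i\in[k]$. Moreover, $|S|\le m$ and $p^*=\max_i\operatorname{rank}F_i$.
2. The optimum $p_S^*$ is the least number of rows of a real matrix $W$ such that
$$\mathcal R(F_i)\subseteq\mathcal R(WM_i)\quad\text{for all }i\in[k]. \tag{3}$$
The same equality holds when both $C$ and $W$ are required to be rational.
3. If $r=1$ and no row vector $\omega$ satisfies $\omega M_i=F_i$ for all $i$, then $F=\mathbf e_n$ and $n\notin S$.

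*Proof:* Put $M=[M_1,\dots,M_k]$, $\tilde F=[F_1,\dots,F_k]$ and $S=[\operatorname{rank}M]$. Choose an invertible rational $T$ whose first $|S|$ rows are a basis of $\mathcal R(M)$. In case 3 we have $\tilde F\notin\mathcal R(M)$, and we take $\tilde F$ as the last row of $T$. Set
$$A=T\operatorname{diag}\{I_{d_1},2I_{d_2},\dots,kI_{d_k}\}\,T^{-1},\qquad F=\tilde FT^{-1}.$$
Statement 3 is immediate, and statement 1 follows from (1).

A matrix $C$ satisfies $\mathcal R(C)\subseteq\mathcal R(I_S)$ exactly when $CT=WM$ for some $W$. If one of $C,W$ is rational, the other can be chosen rational. By the modal criterion [1, Theo. 1], a diagonalizable system is functionally observable exactly when, for each eigenvalue, the corresponding block of $FT$ has its rows in the row space of the corresponding block of $CT$. This is (3). $\square$

For $r=1$, the lemma says that $p_S^*$ is the least dimension of a subspace containing a solution of each of the $k$ linear systems $\omega M_i=F_i$.

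**Example 1.** Let $S=\{1,2\}$ and
$$A=\begin{bmatrix}1&-1&1\\0&1&0\\0&-1&2\end{bmatrix},\qquad F=[0,0,1],\qquad T=\begin{bmatrix}1&0&1\\0&1&0\\0&1&1\end{bmatrix}.$$
Then $T^{-1}AT=\operatorname{diag}\{1,1,2\}$ and $FT=[0,1\mid1]$, so $p^*=1$. A sensor $C=[a,b,0]$ gives $CT=[a,b\mid a]$. The eigenvalue $1$ requires $a=0$, whereas the eigenvalue $2$ requires $a\ne0$. Hence one sensor is insufficient, and $p_S^*=2$.

**Remark 1.** In the selection problem $\mathcal P_1$ of [1], the rows of $C$ come from a finite list, and none of the results on that problem is used here. We note that the supermodularity asserted in [1, Prop. 6] fails for $A=0$, $C=I_2$, $F=[1,1]$. There the rank deficiency is $1$ for every proper subset of the two sensors and $0$ for the full set.

## IV. The cost of inaccessible states

We begin with a constructive form of the classical cyclic decomposition (cf. [20, Chap. 1]).

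**Lemma 3.** Let $G\neq0$ have $n$ columns. There are $c_1,c_2,\ldots\in\mathcal R(G)$ with the following properties. Let $\mathcal V_0=0$ and $\mathcal V_t=\langle[c_1;\dots;c_t]\rangle$, and let $\psi_t$ be the monic polynomial of least degree with $\langle G\rangle\psi_t(A)\subseteq\mathcal V_t$.

1. For all $t\ge0$, $\dim\mathcal V_{t+1}-\dim\mathcal V_t=\deg\psi_t$.
2. The least $t$ with $\mathcal V_t=\langle G\rangle$ equals the least number of rows of a matrix $C$ with $\mathcal R(G)\subseteq\langle C\rangle$.

For rational data, the $c_t$ are rational and can be found in polynomial time.

*Proof:* For $c\in\mathcal R(G)$, the increment $\dim(\mathcal V_t+\langle c\rangle)-\dim\mathcal V_t$ is the degree of the least monic $\psi$ with $c\psi(A)\in\mathcal V_t$. This $\psi$ divides $\psi_t$. It is a proper divisor only if $c\,(\psi_t/\pi)(A)\in\mathcal V_t$ for an irreducible factor $\pi$ of $\psi_t$. There are at most $n$ such factors, and by the minimality of $\psi_t$ each defines a proper subspace of $\mathcal R(G)$.

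Let $b_1,b_2,\dots$ be a basis of $\mathcal R(G)$. A proper subspace contains at most $n-1$ of the vectors $c(\tau)=\sum_j\tau^{j-1}b_j$, $\tau\in[n^2]$. Hence one of these vectors has increment $\deg\psi_t$, and it is found by maximizing the increment. This proves statement 1 and the running time.

For statement 2 we use the structure theory of modules over a principal ideal domain [21, Chap. 3]. Let $\langle G\rangle$ have $\kappa$ nonconstant invariant factors, so that it needs $\kappa$ generators. A submodule of a module with $p$ generators can itself be generated by $p$ elements. Thus $C$ needs at least $\kappa$ rows. Conversely, $c_{t+1}$ has the same annihilator in $\langle G\rangle/\mathcal V_t$ as the whole quotient, so it generates a direct summand. Each step therefore removes one invariant factor, and $\mathcal V_\kappa=\langle G\rangle$. $\square$

**Theorem 1.**

1. Every feasible instance of $\mathcal P_5$ has a solution whose number of rows $p$ satisfies
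$$\sum_{j=1}^{p}\left\lceil\frac{j}{p^*}\right\rceil\le n. \tag{4}$$
For rational data, such a solution is computable in polynomial time. In particular, $p_S^*\le p<\sqrt{2np^*}$, and $\mathcal P_5$ can be approximated within $\sqrt{2n}$.
2. Let $1\le\rho\le p$ and $n\ge\sum_{j=1}^p\lceil j/\rho\rceil$ be integers. There is a diagonalizable $n$-state instance with $p^*=\rho$ and $p_S^*=p$.

*Proof:* 1) Lemma 3, applied to $F$, gives $p^*$ generators of $\langle F\rangle$. By feasibility, they lie in $\langle I_S\rangle$.

Now apply Lemma 3 to $I_S$, obtaining $c_t$, $\mathcal V_t$ and $\psi_t$. Put $\delta_t=\deg\psi_t$. Then $\sum_t\delta_t\le n$, and $\delta_t=0$ for $t\ge n$.

Fix $t\ge0$. Each generator $f$ has the form $\sum_{j\in S}\mathbf e_j\theta_j(A)$ with polynomials $\theta_j$. Dividing each $\theta_j$ by $\psi_t$ gives
$$f\in\sum_{l=0}^{\delta_t-1}b_{f,l}A^l+\mathcal V_t,\qquad b_{f,l}\in\mathcal R(I_S).$$
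The vectors $b_{f,l}$ can be found by solving linear equations. Together with $c_1,\dots,c_t$, they form a feasible output matrix with $t+p^*\delta_t$ rows.

Choose the smallest of these designs, with $p=\min_t(t+p^*\delta_t)$. Then $\delta_t\ge\lceil(p-t)/p^*\rceil$ for $t=0,\dots,p-1$, and summing gives (4). The left side of (4) is at least $p(p+1)/(2p^*)$. Hence $p<\sqrt{2np^*}\le\sqrt{2n}\,p_S^*$.

2) Apply Lemma 2 with $m=p$, $k=\lceil p/\rho\rceil$ and $d_i=p-(i-1)\rho$. Then $\sum_id_i=\sum_{j\le p}\lceil j/\rho\rceil$. Let $M_i$ consist of the first $d_i$ columns of $I_p$. Let $F_i$ consist of the last $\min\{\rho,d_i\}$ rows of $I_{d_i}$, padded with zero rows to $\rho$ rows. Then $p^*=\rho$.

If $W$ satisfies (3), then for each $j\in[p]$ the space $\mathcal R(W)$ contains a vector whose first nonzero entry is in position $j$. Thus $\operatorname{rank}W=p$. Since $W=I_p$ satisfies (3), we get $p_S^*=p$. Larger values of $n$ are reached by adding a mode with $M_i=0$ and $F_i=0$. $\square$

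**Remark 2.** If $F=I_n$, feasibility gives $\langle I_S\rangle=\langle F\rangle$. Then $\delta_{p^*}=0$, and the procedure returns exactly $p^*$ sensors. This recovers the result of [10].

## V. Computational complexity

We reduce from positive one-in-three satisfiability, which is NP-complete [22, LO4]. An instance is a list of triples in $[N]$. It is satisfiable if some assignment in $\{0,1\}^N$ has exactly one $1$ in each triple.

### A. Roots of unity and decimation

Following [16], let $Q=q_1\cdots q_N$ and
$$\chi_j(s)=\frac1{q_j}\sum_{a=0}^{q_j-1}s^{aQ/q_j},\qquad j\in[N].$$
At $\zeta=\exp(2\pi\mathbf i\,t/Q)$, with $t$ an integer, $\chi_j(\zeta)$ equals $1$ if $q_j$ divides $t$ and $0$ otherwise. Every assignment is obtained for some $t$.

Let $\Pi$ consist of $s^Q-1$ and the polynomials $\chi_{j_1}+\chi_{j_2}+\chi_{j_3}-1$, one for each triple. Then
$$\text{the instance is satisfiable}\iff\text{the members of }\Pi\text{ have a common root in }\mathbb C. \tag{5}$$
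Let $E$ be the set of exponents occurring in $\Pi$, and let $L$ be the least integer with $2^L>Q$. Both $|E|$ and $L$ are polynomial in $N$.

A root will be represented by a recurrent sequence. The next lemma shows that logarithmically many arithmetic progressions suffice to test whether such a sequence is eventually zero.

**Lemma 4.** Let $Q_1,\dots,Q_h$ be pairwise coprime positive integers, and let $g$ have order at most $K<2^h$. If $g(Q_ja)=0$ for all $a\ge0$ and $j\in[h]$, then $\Xi(g)=\emptyset$.

*Proof:* For large $a$,
$$0=g(Q_ja)=\sum_{\xi\in\Xi(g)}g_\xi(Q_ja)\,(\xi^{Q_j})^a.$$
By (R3), no base $\xi^{Q_j}$ occurs only once. So for every $\xi\in\Xi(g)$ and every $j$, there is $\xi'\in\Xi(g)$ with $\xi'\ne\xi$ and $(\xi'/\xi)^{Q_j}=1$.

Let $\Gamma_j$ be the group of roots of unity of order dividing $Q_1\cdots Q_j$, with $\Gamma_0=\{1\}$. We claim that $|\Xi(g)\cap\xi\Gamma_j|\ge2^j$ for every $\xi\in\Xi(g)$. This is clear for $j=0$. For $j\ge1$, take $\xi'$ as above. Coprimality gives $\xi'/\xi\notin\Gamma_{j-1}$. Hence $\xi\Gamma_{j-1}$ and $\xi'\Gamma_{j-1}$ are disjoint subsets of $\xi\Gamma_j$, and the claim follows by induction.

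A nonempty $\Xi(g)$ would therefore have at least $2^h>K$ elements, contrary to (R3). $\square$

### B. A gap for the rank of Hankel matrices

Fix $h\ge2$ and set
$$K=2^{h-1},\qquad w=2Kq_h,\qquad \beta=1+h|E|L.$$
Consider a real vector $v$ made of $\beta$ blocks, each indexed by $0,\dots,w+K-1$. There is one block $v^0$, and one block $v^{j,e,l}$ for each $(j,e,l)\in[h]\times E\times[L]$. By convention, $v^{j,e,0}=v^0$.

Since $e\le Q<q_j^L$, each $e\in E$ has a base-$q_j$ expansion
$$e=\sum_{l=1}^L\gamma_{j,e,l}\,q_j^{\,l-1},\qquad 0\le\gamma_{j,e,l}<q_j.$$
Let $\mathcal L$ be the subspace defined by
$$v^{j,e,l}(a)=v^{j,e,l-1}(q_ja+\gamma_{j,e,l}),\qquad 0\le a<2K, \tag{6}$$
for all $(j,e,l)$, and by
$$\sum_{e\in E}P_e\,v^{j,e,L}(a)=0,\qquad 0\le a<K, \tag{7}$$
for all $j\in[h]$ and all $P=\sum_eP_es^e\in\Pi$. Only entries with index less than $w$ occur in these equations. In particular, $\mathcal L\ne0$.

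Define $\ell(v)=v^0(K)$. Let $H(v)$ be the $\beta w\times(K+1)$ matrix that has the row
$$[\,b(a),\ b(a+1),\ \dots,\ b(a+K)\,]$$
for each block $b$ of $v$ and each $0\le a<w$. Thus $H(v)$ is a stack of $\beta$ Hankel matrices.

**Proposition 1.**

1. If the instance is satisfiable, some $v\in\mathcal L$ has $\ell(v)=1$ and $\operatorname{rank}H(v)\le2\beta$.
2. If it is unsatisfiable, every $v\in\mathcal L$ with $\ell(v)\ne0$ has $\operatorname{rank}H(v)=K+1$.

*Proof:* 1) Let $\zeta$ be a common root of $\Pi$, and put $g(a)=\operatorname{Re}\zeta^{a-K}$. Define
$$v^0(a)=g(a),\qquad v^{j,e,l}(a)=g\big(q_j^{\,l}a+(e\bmod q_j^{\,l})\big).$$
Then (6) holds and $\ell(v)=1$. Since each $P\in\Pi$ is real,
$$\sum_eP_e\,g(a+e)=\operatorname{Re}\big(\zeta^{a-K}P(\zeta)\big)=0$$
for all $a$, which gives (7). Each block is a sum of two geometric sequences, so its Hankel matrix has rank at most $2$.

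2) Suppose that $v\in\mathcal L$, $\ell(v)\ne0$, and $H(v)\phi=0$ for some $\phi\ne0$. We will find a common root of $\Pi$.

Let $\delta$ be the largest index with $\phi_\delta\ne0$. For each block, continue its first $\delta$ entries by the recurrence with coefficients $\phi$. If $\delta=0$, this gives the zero sequence. We obtain infinite sequences $\hat v^0$ and $\hat v^{j,e,l}$ of order at most $K$. Because $H(v)\phi=0$, they agree with the original blocks at all indices less than $w$. Hence they satisfy (6) and (7).

By (R1), both sides of (6) are now sequences in $a$ of order at most $K$. They share their first $2K$ terms, so by (R2) they agree for all $a\ge0$. Induction on $l$ gives
$$\hat v^{j,e,L}(a)=\hat v^0(q_j^La+e)\qquad\text{for all }a\ge0. \tag{8}$$

Fix $P\in\Pi$ and let $g(a)=\sum_eP_e\,\hat v^0(a+e)$. By (R1), both $g$ and $a\mapsto g(q_j^La)$ have order at most $K$. By (7) and (8), the latter sequence begins with $K$ zeros, so it vanishes identically. The integers $q_1^L,\dots,q_h^L$ are pairwise coprime and $K<2^h$. Lemma 4 therefore gives $\Xi(g)=\emptyset$.

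Since $\hat v^0(K)=\ell(v)\ne0$, there is some $\xi\in\Xi(\hat v^0)$. Let $\theta\neq0$ be its polynomial coefficient in (R3). The polynomial coefficient of $\xi^a$ in $g(a)$ is
$$\sum_eP_e\,\xi^e\,\theta(a+e),$$
and it must be zero. Its coefficient at $a^{\deg\theta}$ is $P(\xi)$ times the leading coefficient of $\theta$. Thus $P(\xi)=0$.

The choice of $\xi$ does not depend on $P$. By (5), the instance is satisfiable. $\square$

**Remark 3.** Equations (6) reach exponentially distant terms of a sequence while storing only $w+K$ terms per step. A single decimation may merge two characteristic roots and let their contributions cancel. By Lemma 4, cancellation for all $h$ primes requires $2^h$ roots. This is why the length of $v$ exceeds $K$ only by a factor polynomial in $N$ and $\log K$.

### C. From a coupled rank problem to independent modes

All entries of $H(v)$ depend on one vector $v$. In Lemma 2, each mode may choose its own solution, and no equation links two modes. We overcome this by asking each mode for a different random combination of the columns.

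The construction applies to the following rational data:

- a nonzero subspace $\mathcal L\subseteq\mathbb R^\mu$, given by linear equations;
- a linear form $\ell$ on $\mathbb R^\mu$;
- a $\nu\times(K+1)$ matrix $H(v)$ depending linearly on $v\in\mathbb R^\mu$, with $K\ge2$ even.

Put $m=\mu+\nu$ and $n=m^2$. Draw $\phi^1,\dots,\phi^m$ independently and uniformly from $[4^n]^{K+1}$. For $i\in[m]$, consider the linear system in $(v,\eta)\in\mathbb R^m$
$$\Sigma_i:\qquad v\in\mathcal L,\qquad \ell(v)=i,\qquad \eta=H(v)\phi^i.$$

At most $\mu-1$ equations are needed to define $\mathcal L$. After adding trivial equations, we may thus write $\Sigma_i$ as $\omega M_i=F_i$, with $M_i\in\mathbb Q^{m\times m}$ and $F_i\in\mathbb Q^{1\times m}$. Let $(A,F,S)$ be the $n$-state instance given by Lemma 2. Since $\Sigma_1$ and $\Sigma_2$ have no common solution, $F=\mathbf e_n$.

**Proposition 2.**

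1. For every draw, and every $v\in\mathcal L$ with $\ell(v)=1$, we have $p_S^*\le1+\operatorname{rank}H(v)$.
2. With probability at least $1-(3/4)^n$, the following holds. Whenever $(v_i,\eta_i)$ solves $\Sigma_i$ and $H(v_i)$ has full column rank for every $i\in[m]$, these $m$ solutions span a space of dimension greater than $K/2$.

*Proof:* 1) For each $i$, the subspace $\mathbb Rv\times\operatorname{im}H(v)$ contains the solution $(iv,\,iH(v)\phi^i)$ of $\Sigma_i$.

2) Regard $\Phi=(\phi^1,\dots,\phi^m)$ as a point of $\mathbb C^{m(K+1)}$. Let $\mathcal Z$ be the set of triples
$$(\Lambda,W,\Phi)\in\mathbb C^{m\times K/2}\times\mathbb C^{K/2\times m}\times\mathbb C^{m(K+1)}$$
such that, for every $i$, the $i$th row $(v_i,\eta_i)$ of $\Lambda W$ satisfies the equations of $\Sigma_i$. This set is defined by $m^2=n$ equations of degree at most $3$.

Let $\mathcal Z^\circ\subseteq\mathcal Z$ be the Zariski open subset on which every $H(v_i)$ has full column rank. On $\mathcal Z^\circ$, the equation $\eta_i=H(v_i)\phi^i$ determines $\phi^i$. Hence the projection $(\Lambda,W,\Phi)\mapsto(\Lambda,W)$ is injective on $\mathcal Z^\circ$.

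If an irreducible component of $\mathcal Z$ meets $\mathcal Z^\circ$, it does so in a dense open subset. Its dimension is therefore at most the number of entries of $(\Lambda,W)$, which is
$$mK<m(K+1).$$

If the assertion fails for $\Phi$, the offending solutions are the rows of a matrix of rank at most $K/2$. This matrix factors as $\Lambda W$, so $\Phi$ lies in the projection of $\mathcal Z^\circ$. Lemma 1, applied to the components that meet $\mathcal Z^\circ$, bounds the probability of this event by $(3/4)^n$. $\square$

### D. The approximation threshold

**Theorem 2.** Fix $0<\varepsilon<1/4$. There is a randomized polynomial-time reduction from positive one-in-three satisfiability to $\mathcal P_5$ with the following properties.

1. The instance has $n=m^2$ states, $|S|\le m$ and $F=\mathbf e_n$, so that $p^*=1$. The matrix $A$ is rational and diagonalizable, with eigenvalues $1,\dots,m$, each of multiplicity $m$.
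2. If the input is satisfiable, then always $p_S^*\le n^{\varepsilon}$.
3. If the input is unsatisfiable, then $p_S^*>n^{1/2-\varepsilon}$ with probability at least $1/2$.

Consequently, unless $\mathrm{NP}=\mathrm{ZPP}$, no deterministic polynomial-time algorithm approximates $\mathcal P_5$ within $n^{1/2-\varepsilon}$, even on instances with property 1.

*Proof:* We may assume that $\varepsilon$ is rational. Apply the construction of Section V-C to the data $\mathcal L,\ell,H$ of Section V-B. Here $\mu=\beta(w+K)$ and $\nu=\beta w$, so
$$m=RK,\qquad R=\beta(4q_h+1)=O(h^3|E|L).$$
Choose the least $h\ge2$ for which $K^\varepsilon\ge2R$, where $K=2^{h-1}$. For fixed $\varepsilon$, this gives $K=O\big((|E|L)^{2/\varepsilon}\big)$. Hence $n$ is polynomial in $N$. Each random integer has $O(n)$ bits, so the reduction takes polynomial time. Property 1 follows from Lemma 2.

If the input is satisfiable, the first parts of Propositions 1 and 2 give
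$$p_S^*\le1+2\beta\le R\le K^\varepsilon\le n^\varepsilon.$$

If it is unsatisfiable, Proposition 1 shows that $H(v)$ has full column rank for every real solution $(v,\eta)$ of every $\Sigma_i$. By Proposition 2 and Lemma 2, with probability at least $1-(3/4)^n\ge1/2$,
$$p_S^*>\frac K2=\frac{m}{2R}\ge\frac{m}{K^\varepsilon}\ge n^{1/2-\varepsilon}.$$

Finally, suppose that an $n^{1/2-\varepsilon}$-approximation exists. Run the reduction with $\varepsilon/2$ in place of $\varepsilon$. Accept exactly when the resulting instance is feasible and the approximation returns at most $n^{1/2-\varepsilon/2}$. Satisfiable inputs are always accepted, and unsatisfiable inputs are rejected with probability at least $1/2$. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$. $\square$

The same instances settle the exponent for three other parameters.

**Corollary 1.** Consider $\mathcal P_5$ on rational diagonalizable systems. Let $\vartheta$ be the number of accessible states, the number of distinct eigenvalues, or the largest multiplicity of an eigenvalue. The problem can be approximated within $\vartheta$ in polynomial time. Unless $\mathrm{NP}=\mathrm{ZPP}$, it cannot be approximated within $\vartheta^{1-\varepsilon}$ in polynomial time for any fixed $\varepsilon>0$.

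*Proof:* For the first parameter, take $C=I_S$. For the other two, use the designs with $t+p^*\delta_t$ rows from the proof of Theorem 1. With $k$ distinct eigenvalues, $\delta_0\le k$, so $t=0$ gives at most $kp^*$ rows. With largest multiplicity $d$, the module of all row vectors has $d$ generators. Then $\delta_d=0$ by Lemma 3, and $t=d$ gives $d$ rows.

The lower bound follows from Theorem 2, since all three parameters are at most $\sqrt n$ in its instances. $\square$

**Remark 4.** Every eigenvalue produced by Lemma 2 is positive. By [1, Theo. 1], functional observability and functional detectability coincide on these systems. Hence the examples in Theorem 1 and the lower bound in Theorem 2 also apply when only functional detectability is required.

### E. Rational sensor gains

The small solutions in Theorem 2 are built from cosines and are in general irrational. When all states are accessible and the data are rational, Lemma 3 gives a rational optimal solution. With inaccessible states, rational gains can cost the largest factor that Theorem 1 allows, up to a constant.

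**Theorem 3.** For every odd $D\ge3$, there is a rational diagonalizable instance of $\mathcal P_5$ with $n=4D^2$, $F=\mathbf e_n$ and $p_S^*\le2$, for which every feasible rational output matrix has more than $\sqrt n/4$ rows.

*Proof:* Let $K=D-1$, $\mathcal L=\mathbb R^D$ and $\ell(v)=v(0)$. Extend $v=(v(0),\dots,v(K))$ by the rule $v(a+D)=2v(a)$, and put $H(v)=[v(a+b)]_{a,b=0}^{K}$. In Section V-C this gives $m=2D$. Fix a draw for which the conclusion of Proposition 2, part 2, holds.

Let $\alpha=2^{1/D}$. The choice $v(a)=\alpha^a$ gives $\operatorname{rank}H(v)=1$, so $p_S^*\le2$.

Now let $v\ne0$ be rational. Since $s^D-2$ is irreducible, there is a nonzero $\mathbb Q$-linear form $\lambda$ on the field $\mathbb Q(\alpha)$ with $v(a)=\lambda(\alpha^a)$ for all $a$. The matrix $H(v)$ represents the bilinear form $(\xi,\xi')\mapsto\lambda(\xi\xi')$. This form is nondegenerate because $\mathbb Q(\alpha)$ is a field. Thus $H(v)$ has full rank.

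By Lemma 2, a feasible rational $C$ with $p$ rows yields rational solutions of $\Sigma_1,\dots,\Sigma_m$ that span a space of dimension at most $p$. Proposition 2 then gives $p\ge K/2+1>D/2=\sqrt n/4$. $\square$

## VI. Conclusions

The closed formula of [1] depends on access to every state. Without it, the number of sensors needed for one functional can grow from $1$ to about $\sqrt{2n}$, and inequality (4) gives the exact worst case among feasible instances. Unless $\mathrm{NP}=\mathrm{ZPP}$, the best polynomial-time approximation ratio for the optimum over real gains has exponent exactly $1/2$, already for diagonalizable systems with one functional state.

Three questions remain open. Our reduction is randomized, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices for the same threshold. Theorem 2 does not determine the approximability of the optimum over rational gains, which by Theorem 3 is a different quantity. Finally, the hard instances have specially chosen numerical entries, so they do not settle the corresponding problem for structural functional observability.
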